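# Which Lags Preserve the Convergence of Two-Step Two-Sweep Modulus-Based Iteration Methods for Symmetric Positive Definite Linear Complementarity Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TSTM and TM II methods of Bashirizadeh and Hajarian alternate two sweeps whose modulus terms are taken from iterates that are $a$ and $b$ half-steps old, with $(a,b)=(3,2)$ and $(3,1)$. We ask whether this choice matters for symmetric positive definite problems, and find an arithmetic answer. Call $(a,b)$ admissible if it is $(1,1)$, $(2,2)$, $(1,3)$ or $(3,1)$, or if one lag is even and divides the other plus one. For admissible lags and two positive definite splitting matrices that are transposes of each other, the method with $\Omega=\theta I$ converges globally and linearly for all sufficiently large $\theta$. For TSTM and TM II with SOR splittings, $0<\alpha<2$, and $\Omega=\theta\operatorname{diag}(A)$, the threshold is independent of the condition number. For every other pair and every $\alpha\in(0,2)$, there is a symmetric positive definite problem on which the SOR version is unstable for every $\Omega=\theta I$, and diverges from almost all initial vectors when $\theta$ is large.

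**AMS subject classifications:** 65F10, 90C33

**Key words:** Linear complementarity problem, modulus-based method, two-step, two-sweep, lag, positive definite matrix, convergence.

## 1. Introduction

Contact problems, obstacle problems and bound-constrained quadratic programs lead to the linear complementarity problem LCP$(q,A)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, one seeks $z$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^Tw=0. \tag{1.1}$$

In these applications $A$ is often symmetric positive definite (SPD) without being an $H_+$-matrix. Projected SOR [6] and the modulus method without splitting [7] converge for all such matrices.

In 2010, Bai [1] introduced the modulus-based matrix splitting methods. Zhang [16] then combined a forward and a backward sweep into a two-step method. Wu and Li [14] proposed the two-sweep method, which evaluates the modulus at an older iterate. Relaxed versions appear in [10, 12], and [8] is a recent survey.

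In 2022, Bashirizadeh and Hajarian [2] merged the two ideas in two ways, called TSTM and TM II. They proved convergence for $H_+$-matrices, and for positive definite matrices under a norm bound on a nonnegative majorant of the iteration. The positive definite results in [12, 14] also impose additional sufficient conditions. We know of no earlier theorem for TSTM or TM II with SOR splittings that covers all SPD matrices.

Both methods of [2] treat their two sweeps unequally. Counted in half-steps, the lags of the modulus terms are $(3,2)$ for TSTM and $(3,1)$ for TM II. Delaying both moduli of Zhang's method by one full iteration would instead give $(3,3)$. The majorant argument for $H_+$-matrices accepts all these choices (Remark 3.2). This suggests a question.

> Which pairs of lags give a method that converges on every SPD problem once $\Omega$ is large enough?

We answer it completely for SOR splittings with $0<\alpha<2$ and $\Omega=\theta I$. The pairs are $(1,1)$, $(2,2)$, $(1,3)$, $(3,1)$, and those in which one lag is even and divides the other plus one. Thus TSTM belongs to an infinite family, TM II is an exceptional case, and $(3,3)$ fails.

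The convergence proof uses reflected resolvents, as in Lions and Mercier [11]. It also sums subgradient inequalities along shifts of the index, which is the idea behind Zames–Falb multipliers [9, 15]. Most of the counterexamples start from the all-ones matrix, a known hard case for cyclic coordinate descent [13].

Section 2 collects notation and known facts. Section 3 defines the method with general lags. Section 4 proves the classification. Section 5 gives an example separating the methods of [2] from that of [14], and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^TAx$, and $\mathbf 1$ for the vector of ones. Absolute values and the parts $x^\pm=(|x|\pm x)/2$ are taken entrywise. For a real matrix $M$ we put

$$H=\tfrac12(M+M^T),\qquad K=\tfrac12(M-M^T),$$

and call $M$ positive definite if $H$ is. If $A$ is SPD, then (1.1) has a unique solution $(z^*,w^*)$ [5].

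**Lemma 2.1** ([1]). *Let $A=M-N$, let $\Omega$ be positive diagonal, and let $\gamma>0$. If $(z^*,w^*)$ solves (1.1), then $x^*=\frac\gamma2(z^*-\Omega^{-1}w^*)$ solves*

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q.$$

*Conversely, each solution $x$ of this equation gives the solution $z=(|x|+x)/\gamma$, $w=\Omega(|x|-x)/\gamma$ of (1.1).*

**Lemma 2.2** (Hurwitz). *If holomorphic functions converge locally uniformly on a domain to $f\not\equiv0$, then every zero of $f$ is a limit of their zeros.*

Write a symmetric matrix with positive diagonal as $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. Its *SOR splitting* is

$$M=\alpha^{-1}D-L,\qquad N=M-A,\qquad 0<\alpha<2. \tag{2.1}$$

Here $2H=A+(2/\alpha-1)D$, so $M$ is positive definite whenever $A$ is positive semidefinite.

## 3. Derivation of the method with general lags

Let $A=M-N$ be symmetric and let $a,b$ be positive integers. Put $\ell=\max\{a,b\}$ and

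$$(M_j,N_j,\sigma j)=\begin{cases}(M^T,\,N^T,\,j-a),& j\text{ odd},\\ (M,\,N,\,j-b),& j\text{ even}.\end{cases}$$

**Method 3.1.** The two-step modulus-based method with lags $(a,b)$.

1. Choose $y_{1-\ell},\dots,y_0\in\mathbb R^n$ and set $j=1$.
2. Solve
$$(\Omega+M_j)y_j=N_jy_{j-1}+(\Omega-A)|y_{\sigma j}|-\gamma q. \tag{3.1}$$
3. Stop if $(|y_j|+y_j)/\gamma$ is accurate enough. Otherwise increase $j$ by one and repeat Step 2.

We say that the method converges if $y_j\to x^*$. By Lemma 2.1, no other limit is possible when $A$ is SPD.

**Remark 3.1.** Write $y_{2k}=x^{(k)}$ and $y_{2k+1}=x^{(k+1/2)}$. The lags $(1,1)$ give the two-step method of [16]. The lags $(3,2)$ give TSTM, and $(3,1)$ give TM II as analysed in [2, (4.18)]. For symmetric $A$, the two AOR splittings used in [2] are transposes of each other, as in (3.1). Shifting $j$ by one exchanges $a$ with $b$ and $M$ with $M^T$.

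**Remark 3.2.** Suppose that $A$ is an $H_+$-matrix, both splittings are $H$-compatible, and $\Omega\ge D$. Choose $v>0$ with $\langle A\rangle v>0$, where $\langle\cdot\rangle$ is the comparison matrix. Then

$$(\Omega+\langle M_j\rangle)^{-1}(|N_j|+|\Omega-A|)v=v-2(\Omega+\langle M_j\rangle)^{-1}\langle A\rangle v<v.$$

The usual weighted maximum norm argument for chaotic relaxation [4] therefore gives convergence for all lags.

**Definition 3.1.** The pair $(a,b)$ is *admissible* if it is one of $(1,1)$, $(2,2)$, $(1,3)$, $(3,1)$, or if $b$ is even and $b\mid a+1$, or if $a$ is even and $a\mid b+1$.

We shall use the set $\mathcal I=\sigma(\mathbb Z)$. It equals $\mathbb Z$ if $a$ and $b$ have the same parity, and it is one parity class otherwise. In both cases $\sigma$ is a bijection of $\mathcal I$.

## 4. Convergence results

### 4.1. Admissible lags

For a matrix $B$ write $\hat B=\Omega^{-1/2}B\Omega^{-1/2}$, and define

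$$\mu=\max\{\|\hat A\|,\|\hat M\|,\|\hat N\|\},\qquad h=\lambda_{\min}(\hat H),\qquad \lambda=\lambda_{\min}(\hat A),\qquad \nu=\min\{h,\lambda\}.$$

**Theorem 4.1.** *Let $(a,b)$ be admissible. There is a constant $c=c(a,b)>0$ with the following property. Let $A=M-N$ be SPD, $M$ positive definite and $\Omega$ positive diagonal. Assume one of the conditions*

1. *$\mu^3\le c\nu^2$;*
2. *$a$ and $b$ have the same parity, and $\mu^3\le ch^2$;*
3. *$\{a,b\}=\{2,3\}$ and $3\mu^2\le h$.*

*Then there are $\Gamma>0$ and $\tau\in(0,1)$ such that, for all $q$ and all initial vectors,*

$$\|y_j-x^*\|\le\Gamma\tau^j\max_{-\ell<i\le0}\|y_i-x^*\|,\qquad j\ge1.$$

If $\Omega=\theta\Omega_0$, then $\mu$ and $\nu$ are proportional to $1/\theta$. Hence condition 1 holds for all sufficiently large $\theta$.

We prepare the proof as follows. Replace $y_j$ by $\Omega^{1/2}y_j$ and $q$ by $\frac\gamma2\Omega^{-1/2}q$. We may then take $\Omega=I$ and $\gamma=2$ and drop the hats. By Remark 3.1, we may assume that $b$ is even if the parities differ, and that $(a,b)\ne(1,3)$. We take $c\le1$, so that $h,\lambda\le\mu\le1$.

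Let $\varepsilon=\max_{-\ell<i\le0}\|y_i-x^*\|$, and set $y_j=x^*$ for $j\le-\ell$. Then for all $j\in\mathbb Z$,

$$(I+M_j)y_j=N_jy_{j-1}+(I-A)|y_{\sigma j}|-2q-g_j, \tag{4.1}$$

where $\|g_j\|\le5\varepsilon$ for $-\ell<j\le0$, and $g_j=0$ otherwise. With $F(z)=\frac12z^TAz+q^Tz$, define

$$z_j=y_j^+,\qquad p_j=z_j-z^*,\qquad s_j=Az_j+q-y_j^-,\qquad d_j=z_j-z_{\sigma j},$$

$$u_j=p_j+s_j,\qquad v_j=p_j-s_j,\qquad V_j=\|s_j\|^2+2\big(F(z_j)-F(z^*)\big)\ge0.$$

Note that $u_j=y_j-x^*+Ap_j$, and that $p_j,s_j,V_j$ vanish for $j\le-\ell$.

**Lemma 4.1.** *Put $r_j=M_j(y_j-y_{j-1})+A(y_{j-1}-y_{\sigma j})-Ad_j+g_j$. For all $j,k$,*

$$u_j=v_{\sigma j}-r_j,\quad\text{that is,}\quad u_j+u_{\sigma j}=2p_{\sigma j}-r_j, \tag{4.2}$$

$$\|v_j-v_k\|^2\le\|u_j-u_k\|^2-4\|p_j-p_k\|_A^2,\qquad \|p_j-p_k\|\le\|u_j-u_k\|, \tag{4.3}$$

$$V_j+\|d_j\|^2\le V_{\sigma j}-r_j^T(u_j-u_{\sigma j}). \tag{4.4}$$

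**Proof.** Let $i=\sigma j$. The definitions give

$$u_j-v_i=y_j-|y_i|+2q+A(z_j+z_i).$$

Inserting (4.1) and $|y_i|=2z_i-y_i$ yields (4.2).

Since $z_j^Ty_j^-=0$ and $z_k^Ty_j^-\ge0$,

$$s_j^T(z_j-z_k)\ge F(z_j)-F(z_k)+\tfrac12\|z_j-z_k\|_A^2. \tag{4.5}$$

Adding the same inequality with $j$ and $k$ exchanged gives $(s_j-s_k)^T(p_j-p_k)\ge\|p_j-p_k\|_A^2$. This implies (4.3).

Finally, $-r_j=d_j+s_j+s_i$ and $u_j-u_i=d_j+s_j-s_i$. Their inner product is $\|d_j\|^2+2s_j^Td_j+\|s_j\|^2-\|s_i\|^2$, so (4.5) gives (4.4). $\square$

**Proof of Theorem 4.1.** Fix an odd $J>0$. For a sequence $\xi_j$, put $[\xi]=(\sum_{j\le J}\|\xi_j\|^2)^{1/2}$, and let $[\xi]_{\mathcal I}$ be the same expression restricted to $j\in\mathcal I$. The constant $C$, and the constants hidden in $\lesssim$, depend only on $a$ and $b$. Set

$$U=[u],\qquad X=[u_j-u_{j-1}],\qquad W=[u_j-u_{\sigma j}]_{\mathcal I},\qquad Y=[d]_{\mathcal I}.$$

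Then $Y\le W\lesssim X\le2U$. Let

$$r_j^0=M_j(u_j-u_{j-1})+A(u_{j-1}-u_{\sigma j}).$$

From $y_j-x^*=u_j-Ap_j$ and (4.3),

$$[r]\lesssim\mu X+\varepsilon,\qquad [r-r^0]_{\mathcal I}\lesssim\mu Y+\mu^2X+\varepsilon. \tag{4.6}$$

By (4.2), $u_j-u_{\sigma^2j}=2d_{\sigma j}+r_{\sigma j}-r_j$. Hence

$$[u_j-u_{\sigma^2j}]_{\mathcal I}\lesssim Y+\mu X+\varepsilon. \tag{4.7}$$

The map $\sigma$ sends $\{j\in\mathcal I:j\le J\}$ injectively into itself. Summing (4.4) therefore gives

$$Y^2\le-\sum_{j\in\mathcal I,\ j\le J}r_j^T(u_j-u_{\sigma j}). \tag{4.8}$$

Next, (4.2) and (4.3) give $\|u_j+r_j\|^2\le\|u_{\sigma j}\|^2-4\lambda\|p_{\sigma j}\|^2$. Summing in the same way, we obtain $2\lambda[p_{\sigma j}]_{\mathcal I}^2\le U[r]_{\mathcal I}$. For $j\in\mathcal I$ use $2u_j=2p_{\sigma j}+(u_j-u_{\sigma j})-r_j$, and for the other $j$ use $\|u_j\|\le\|u_{\sigma j}\|+\|r_j\|$. With Young's inequality, this yields

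$$U\lesssim W+\mu X+[r]_{\mathcal I}/\lambda+\varepsilon. \tag{4.9}$$

We claim that $X\le\Gamma_1\varepsilon$, with $\Gamma_1$ independent of $J$, $q$ and the initial vectors.

**Case I: $b$ is even and $a+1=mb$, under condition 1.** For even $j$, let $j'=j-(m-1)b$. Then $\sigma(j-1)=\sigma j'$, so $u_{j-1}-u_{j'}=r_{j'}-r_{j-1}$.

Put $(j'',G)=(j,A)$ if $m$ is odd, and $(j'',G)=(j-b,M)$ if $m$ is even. Since $j''-j'$ is a nonnegative multiple of $2b$, (4.7) gives $[u_{j-1}-u_{j''}]_{\mathcal I}\lesssim Y+\mu X+\varepsilon$. Moreover,

$$r_j^0=G(u_j-u_{j-b})-N(u_{j-1}-u_{j''}).$$

Consequently,

$$[r_j-G(u_j-u_{\sigma j})]_{\mathcal I}\lesssim\mu Y+\mu^2X+\varepsilon. \tag{4.10}$$

Now (4.8) gives $Y^2+\nu W^2\lesssim W(\mu Y+\mu^2X+\varepsilon)$. By Young's inequality and $W\lesssim X$,

$$\nu W\lesssim\mu^2X+\varepsilon. \tag{4.11}$$

Combining (4.9)–(4.11), we find

$$X\lesssim\lambda^{-1}(\mu W+\mu^2X+\varepsilon)\lesssim\mu\nu^{-2}(\mu^2X+\varepsilon).$$

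The claim follows if $c$ is small.

**Case II: $a=b=1$.** Here $r_j^0=M_j(u_j-u_{\sigma j})$ and $W=X$. Thus (4.10) holds with $G=M_j$, and (4.11) holds with $h$ in place of $\nu$. Condition 1 implies condition 2, which implies $\mu^2\le ch$. The claim follows for small $c$.

**Case III: $(a,b)=(3,1)$ or $(2,2)$.** Again condition 2 holds. Now $\mathcal I=\mathbb Z$ and $\sigma^2j=j-4$. Put $\delta=\mu^{1/2}X+\mu^{-1/2}\varepsilon$. By (4.6) and (4.8), $Y^2\lesssim(\mu X+\varepsilon)X\le\delta^2$. Hence

$$Y+[r]+[u_j-u_{j-4}]\lesssim\delta. \tag{4.12}$$

The windows $\mathcal J_k=\{2k-2,2k-1,2k,2k+1\}$ satisfy $\sigma\mathcal J_k=\mathcal J_{k-1}$. For a quantity indexed by $j\in\mathcal J_k$, let a tilde denote its deviation from its mean over these four indices. Define

$$E_k=\sum_{j\in\mathcal J_k}\|\tilde u_j\|^2,\qquad Q_k=\sum_{j\in\mathcal J_k}\big(\tilde u_j^Tr_j+2\|\tilde p_{\sigma j}\|_A^2\big).$$

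A sum of four squared deviations equals one quarter of the sum of the six squared pairwise distances. So (4.2) and (4.3) give

$$E_k+2\sum_{j\in\mathcal J_k}\tilde u_j^Tr_j\le\sum_{j\in\mathcal J_k}\|\tilde v_{\sigma j}\|^2\le E_{k-1}-4\sum_{j\in\mathcal J_k}\|\tilde p_{\sigma j}\|_A^2.$$

Thus $\sum_kQ_k\le0$, where sums over $k$ run over $2k+1\le J$.

For each $k$, let $\xi_j$ be the 4-periodic extension of $(\tilde u_j)_{j\in\mathcal J_k}$. Obtain $Q_k^0$ from $Q_k$ by the replacements

$$r_j\ \to\ M_j(\xi_j-\xi_{j-1})+A(\xi_{j-1}-\xi_{\sigma j}),\qquad \tilde p_{\sigma j}\ \to\ \tfrac12(\xi_j+\xi_{\sigma j}).$$

We measure the errors in the $\ell^2$ norm over all $k$ and $j\in\mathcal J_k$. By (4.6) and (4.12), the first replacement has error $\lesssim\mu\delta+\varepsilon$. By (4.2) and (4.12), the second has error $\lesssim\delta$. The families $\tilde u_j$ and $\tilde p_{\sigma j}$ have norm $\lesssim X$. Therefore

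$$\sum_kQ_k^0\le CX(\mu\delta+\varepsilon). \tag{4.13}$$

We now evaluate $Q_k^0$, with indices taken modulo 4. Since $M_j=H+(-1)^jK$, the contribution of $K$ is

$$-\sum_j(-1)^j\xi_j^TK\xi_{j-1}=-(\xi_0+\xi_2)^TK(\xi_1+\xi_3)=0,$$

because $\xi_1+\xi_3=-(\xi_0+\xi_2)$. This cancellation is where the period 4 is needed. As $\sigma$ permutes the residues modulo 4, the remaining terms give

$$Q_k^0=\tfrac12\sum_j\|\xi_j-\xi_{j-1}\|_H^2+\tfrac12\sum_j\|\xi_j+\xi_{j-1}\|_A^2.$$

Every pair of consecutive indices up to $J$ lies in some window, so $\sum_kQ_k^0\ge hX^2/2$. By (4.13), $hX\lesssim\mu^{3/2}X+\varepsilon$, and the claim follows for small $c$.

**Case IV: $(a,b)=(3,2)$, under condition 3.** Here $\mu\le1/3$. For even $j$, put $\Delta_j=y_j-y_{j-2}$ and $t_j=y_{j-1}-y_{j-2}$. Let $Z=[\Delta]_{\mathcal I}$, so that $Y\le Z$.

The equations (4.1) with indices $j-1$ and $j-2$ contain the same modulus term. Subtracting them and using $M+N^T=M^T+N$, we get

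$$(I+M^T)t_j=N(\Delta_{j-2}-t_{j-2})+g_{j-2}-g_{j-1}.$$

Since $\|(I+M^T)^{-1}\|\le1$, this gives $[t]_{\mathcal I}\le\frac32\mu Z+C\varepsilon$. Substitute

$$r_j=M\Delta_j-Nt_j-Ad_j+g_j,\qquad u_j-u_{j-2}=\Delta_j+Ad_j$$

into (4.8). We obtain

$$\tfrac89Y^2+hZ^2\le\tfrac32\mu^2Z^2+\tfrac32\mu YZ+C\varepsilon Z\le\tfrac34Y^2+\tfrac94\mu^2Z^2+C\varepsilon Z.$$

Hence $Z+[t]_{\mathcal I}\lesssim\varepsilon/h$ for every $J$. Each difference $y_j-y_{j-1}$ equals $t_{j+1}$ or $\Delta_j-t_j$, and $\|u_j-u_{j-1}\|\le2\|y_j-y_{j-1}\|$. This proves the claim in the last case.

To finish, note that $\|y_j-x^*\|\le2\|u_j\|$. The claim, (4.6) and (4.9) give $\sum_{j>0}\|y_j-x^*\|^2\le\Gamma_2\varepsilon^2$ for all initial vectors. Let $R_k=\sum_{j>2k}\|y_j-x^*\|^2$. Restarting the method at index $2k$ gives $R_k\le\Gamma_2(R_{k-\ell}-R_k)$. Thus $R_k\le\frac{\Gamma_2}{1+\Gamma_2}R_{k-\ell}$, which is the required geometric decay. $\square$

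**Corollary 4.1.** *Let $A$ be SPD with the splitting (2.1), and let $\Omega=\theta D$. Put*

$$m_0=\max\{1,1/\alpha\}+\rho(D^{-1}|A-D|).$$

*For all $q$ and all initial vectors, TSTM converges linearly if $\theta\ge6\alpha m_0^2/(2-\alpha)$. The same holds for TM II if $\theta\ge C_0\alpha^2m_0^3/(2-\alpha)^2$, where $C_0$ is an absolute constant.*

**Proof.** We have $\mu\le m_0/\theta$ and $h\ge(2-\alpha)/(2\alpha\theta)$. Apply conditions 3 and 2. $\square$

The SOR results of [2] require $\rho(D^{-1}|A-D|)<\min\{1,1/\alpha\}$, whereas this radius is unrestricted here. For an SPD matrix it is at most the largest number of off-diagonal nonzeros in a row. So $\theta$ can be chosen from $\alpha$ and the sparsity pattern alone.

### 4.2. All other lags

Suppose that $x^*$ has no zero entry, and let $S=\operatorname{diag}(\operatorname{sign}x^*)$. Near $x^*$, with $\Omega=\theta I$, the errors satisfy exactly

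$$(\theta I+M_j)e_j=N_je_{j-1}+(\theta I-A)Se_{\sigma j}. \tag{4.14}$$

Any signature matrix $S$ is obtained, for all $\theta$ at once, by taking $q=(I-S)\mathbf 1-A(I+S)\mathbf 1$.

We call (4.14) *unstable* if it has a nonzero solution $e_j=\omega^{-j}f_{j\bmod2}$ with $0<|\omega|<1$. In that case the iteration matrix of a full step has spectral radius greater than one.

**Theorem 4.2.** *Let $(a,b)$ be not admissible and let $0<\alpha<2$. There are an SPD matrix $A$ and a vector $q$ such that Method 3.1, with the splitting (2.1) and $\Omega=\theta I$, has the following properties.*

1. *For every $\theta>0$, the vector $x^*$ has no zero entry and (4.14) is unstable.*
2. *For every sufficiently large $\theta$, the initial data from which the method converges form a set of Lebesgue measure zero.*

The proof needs three lemmas. Let $\Sigma(\omega)$ be the following $2\times2$ block matrix. Its first block row is $\omega^b(S,0)$ for even $b$ and $\omega^b(0,S)$ for odd $b$. Its second block row is $\omega^a(0,S)$ for even $a$ and $\omega^a(S,0)$ for odd $a$. Put

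$$P_\theta(\omega)=\big(\theta I-\operatorname{diag}(A,A)\big)\big(I-\Sigma(\omega)\big)+T(\omega),\qquad T(\omega)=\begin{pmatrix}M+A&-\omega N\\-\omega N^T&M^T+A\end{pmatrix}.$$

Substitution shows that (4.14) is unstable exactly when $\det P_\theta$ has a zero with $0<|\omega|<1$. Let $\Lambda=\operatorname{diag}(bI,aI)$.

**Lemma 4.2.** *Let $|\omega_0|=1$. Let the columns of $R$ and the rows of $R'$ be bases of the right and left kernels of $I-\Sigma(\omega_0)$, with $R'\Lambda R$ nonsingular. If*

$$\det\big(tR'\Lambda R+R'T(\omega_0)R\big) \tag{4.15}$$

*has a zero with $\operatorname{Re}t>0$, then (4.14) is unstable for all sufficiently large $\theta$.*

**Proof.** Put $\omega=\omega_0e^{-t/\theta}$, so that $\Sigma(\omega)=e^{-t\Lambda/\theta}\Sigma(\omega_0)$. As $\theta\to\infty$, locally uniformly in $t$,

$$P_\theta(\omega)=\theta(I-\Sigma(\omega_0))+O(1),\qquad R'P_\theta(\omega)R\to tR'\Lambda R+R'T(\omega_0)R.$$

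Complete $R$ and $R'$ to bases. In these bases $I-\Sigma(\omega_0)=\operatorname{diag}(0,Q)$, with $Q$ nonsingular of some order $k\ge0$. Hence $\theta^{-k}\det P_\theta(\omega)$ tends to a nonzero multiple of (4.15). Apply Lemma 2.2. $\square$

**Lemma 4.3.** *Let $T_m$ be the $m\times m$ block matrix with fixed blocks $B_0$ on, $B_-$ below and $B_+$ above the diagonal. Assume either that*

*(a) $B_\pm$ are nonzero scalars and $B_--B_+\notin\mathbb R$; or that*

*(b) $B_-=\begin{pmatrix}2&0\\\zeta&1\end{pmatrix}$ and $B_+=\begin{pmatrix}1&\zeta\\0&2\end{pmatrix}$, with $\zeta^2\notin\mathbb R$.*

*Then $T_m$ has an eigenvalue with negative real part for all large $m$.*

**Proof.** Let $B=B_--B_+$, which is nonsingular, and let $Q=I-\frac tm(B_0-B_+)$. Subtracting $B_+$ from every block of $T_m$ leaves a block lower triangular matrix. The determinant formula for a low-rank update gives

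$$\det\Big(I-\frac tmT_m\Big)=(\det Q)^m\det\Big(I-B_+\sum_{i=1}^mX_i\Big),\qquad QX_i=\frac tm\Big(I+B\sum_{k<i}X_k\Big).$$

Thus $I+B\sum_iX_i=(I+\frac tmBQ^{-1})^m\to e^{tB}$. The determinant therefore converges locally uniformly to

$$e^{-t\operatorname{tr}(B_0-B_+)}\frac{\psi(t)}{\det B},\qquad \psi(t)=\det(B_--B_+e^{tB}).$$

By Lemma 2.2, it suffices to find a zero of $\psi$ with $\operatorname{Re}t<0$.

In case (a), $\psi$ has a zero and has the period $2\pi i/B$. In case (b), $\operatorname{tr}B=0$ and $B^2=\kappa^2I$ with $\kappa^2=1-\zeta^2$, and expansion gives

$$\psi(t)=4-(4+\kappa^2)\cosh\kappa t+3\kappa\sinh\kappa t.$$

This is a Laurent polynomial in $e^{\kappa t}$ with at least two nonzero terms. It therefore has a zero, and it has the period $2\pi i/\kappa$. In both cases the period has nonzero real part, so a translate of the zero lies in the left half-plane. $\square$

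**Lemma 4.4.** *Let $(a,b)$ be not admissible and let $0<\alpha<2$. There are an SPD matrix and a number $\theta_2>0$ such that (4.14), with (2.1) and $S=I$, is unstable for $0\le\theta\le\theta_2$.*

**Proof.** Let $A=\Phi^T\Phi$, where $\Phi$ has unit columns $\phi_1,\dots,\phi_n\in\mathbb R^2$. Forward substitution gives the known relation between SOR and Kaczmarz sweeps [3],

$$\Pi:=I-\Phi M^{-1}\Phi^T=(I-\alpha\phi_n\phi_n^T)\cdots(I-\alpha\phi_1\phi_1^T).$$

Take columns at the angles $0,\pi/k,\dots,\pi$, repeating each one $m$ times. Since $|1-\alpha|<1$, we have $\Pi\to\operatorname{diag}(0,-\cos^k(\pi/k))$ as $m\to\infty$. So $\Pi$ can be made arbitrarily close to $\operatorname{diag}(0,-1)$.

Let $\Pi_j=\Pi$ for even $j$ and $\Pi_j=\Pi^T$ for odd $j$, and consider

$$\eta_j=\Pi_j\eta_{j-1}-(I-\Pi_j)\eta_{\sigma j}. \tag{4.16}$$

For $\Pi=\operatorname{diag}(0,-1)$, the second coordinate obeys $\eta_j=-\eta_{j-1}-2\eta_{\sigma j}$. Up to exchanging $a$ and $b$, its characteristic polynomial is

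$$\begin{cases}(1+2\omega^a)(1+2\omega^b)-\omega^2,&a,b\text{ even},\\ 1-(\omega+2\omega^a)(\omega+2\omega^b),&a,b\text{ odd},\\ 1-\omega^2+2\omega^b-2\omega^{a+1},&a\text{ odd},\ b\text{ even}.\end{cases}$$

In the last case $b\ge4$ and $b\ne a+1$. In every case the constant term is 1 and the leading coefficient has modulus at least 2, so some root has $0<|\omega|<1$. By Lemma 2.2, for nearby $\Pi$ the recurrence (4.16) still has a nonzero solution of the form $\eta_j=\omega^{-j}f_{j\bmod2}$ with $0<|\omega|<1$.

The convergent series

$$e_j=-\sum_{i\le j}M_i^{-1}\Phi^T(\eta_{i-1}+\eta_{\sigma i})$$

has the same form and satisfies $\Phi e_j=\eta_j$. Hence $M_j(e_j-e_{j-1})=-A(e_{j-1}+e_{\sigma j})$, which is (4.14) with $\theta=0$. By Lemma 2.2, instability persists for $A+\epsilon I$ and $0\le\theta\le\theta_2$ when $\epsilon$ and $\theta_2$ are small. $\square$

**Proof of Theorem 4.2.** We first find an SPD matrix $A'$ and a signature $S'$ satisfying the hypothesis of Lemma 4.2. That hypothesis is open in $A$, so a positive semidefinite matrix with positive diagonal suffices. By Remark 3.1 and reversal of the order of the unknowns, we may assume that $b$ is even if the parities differ.

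In Cases I–IV take $A=\mathbf 1\mathbf 1^T$. Then $M$ has entries 1 below and 0 above the diagonal, while $N$ has entries 0 below and $-1$ above. In these cases $R'\Lambda R$ is a positive multiple of the identity. So we need an eigenvalue of $T_0=R'T(\omega_0)R$ with negative real part, which Lemma 4.3 will supply for large $n$.

**Case I: $a$ odd, $b$ even, $b\nmid a+1$.** Take $S=-I$ and $\omega_0=e^{i\pi/b}$. Then $R=\binom{I}{-\omega_0^aI}$, $R'=(I,0)$ and

$$T_0=M+A+\zeta N,\qquad\zeta=e^{i\pi(a+1)/b}\notin\mathbb R.$$

Lemma 4.3(a) applies with $B_-=2$ and $B_+=1-\zeta$.

**Case II: $a\ne b$ both odd, $a+b>4$.** Take $\omega_0=e^{2\pi i/(a+b)}$. For any $S$ we have $R=\binom{I}{\omega_0^aS}$, $R'=(I,\omega_0^bS)$ and

$$T_0=M+A+S(M^T+A)S-\omega_0^{a+1}NS-\omega_0^{b+1}SN^T. \tag{4.17}$$

With $S=I$, we get $B_-=3+\omega_0^{b+1}$ and $B_+=3+\omega_0^{a+1}$. Thus

$$\operatorname{Im}(B_--B_+)=2\cos\frac{2\pi}{a+b}\,\sin\frac{2\pi b}{a+b}\ne0,$$

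and Lemma 4.3(a) applies. (For TM II the cosine vanishes.)

**Case III: $a=b\ge3$ odd.** Formula (4.17) still holds, with $\omega_0^{a+1}=\omega_0^{b+1}=\zeta:=-e^{i\pi/a}$. Take $n$ even and $S=\operatorname{diag}(1,-1,\dots,1,-1)$, and partition $T_0$ into blocks of order two. With $E$ the all-ones matrix of order two and $S_2=\operatorname{diag}(1,-1)$, the blocks below and above the diagonal are

$$2E+S_2ES_2+\zeta S_2E\qquad\text{and}\qquad E+2S_2ES_2+\zeta ES_2.$$

In the basis $(1,1)^T,(1,-1)^T$, they become twice the matrices of Lemma 4.3(b). Also $\zeta^2=e^{2\pi i/a}\notin\mathbb R$.

**Case IV: $a=b\ge4$ even.** Take $S=-I$ and $\omega_0=e^{i\pi/a}$. Then $\Sigma(\omega_0)=I$ and $T_0=T(\omega_0)$. Interleaving the two groups of unknowns gives Lemma 4.3(b) with $\zeta=\omega_0$.

**Case V: $a\ne b$ both even.** Take $S=I$ and $\omega_0=1$, so that $R=R'=I$. Put $\tau=(a+b)t/4$ and $\delta=(b-a)/(a+b)\ne0$. Conjugation by $2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$ turns $t\Lambda+T(1)$ into

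$$2\begin{pmatrix}A+\tau I&K+\delta\tau I\\ \delta\tau I&H+\tau I\end{pmatrix}.$$

By taking the Schur complement, we see that for small $\tau>0$ its determinant has the sign of

$$\det\big(A+\tau(I-\delta KH^{-1})+O(\tau^2)\big).$$

Suppose that $A$ is positive semidefinite, that its kernel is spanned by a vector $f$, and that

$$f^Tf<\delta f^TKH^{-1}f. \tag{4.18}$$

The adjugate of $A$ is then a positive multiple of $ff^T$, so (4.15) is negative for small $t>0$. It is positive for large $t$, and hence has a positive zero.

To construct such a matrix, form $\xi,\eta\in\mathbb R^{3m}$ from $(1,2,-3)$ and $(2,1,-3)$ by repeating each entry $m$ times. Exchange them if $\delta<0$. Put

$$G=\operatorname{diag}\big(\sqrt{\xi_i/\eta_i}\big),\qquad A=G\mathbf 1\mathbf 1^TG,\qquad f=G^{-1}\xi=G\eta,\qquad\beta=2/\alpha-1.$$

Since $\mathbf 1^T\xi=\mathbf 1^T\eta=0$ and $2H=G(\mathbf 1\mathbf 1^T+\beta I)G$, we have $Af=0$ and $H^{-1}f=2\beta^{-1}G^{-1}\eta$. Therefore

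$$f^Tf=13m,\qquad \delta f^TKH^{-1}f=\frac\delta\beta\sum_{i>k}(\xi_i\eta_k-\xi_k\eta_i)=\frac{3|\delta|m^2}{\beta}.$$

So (4.18) holds for large $m$. Adding a small positive multiple of $\|f\|^2I-ff^T$ to $A$ reduces the kernel to the span of $f$ and preserves (4.18).

These cases cover all pairs that are not admissible. We thus have $A'$, $S'$ and $\theta_1>0$ giving instability for all $\theta\ge\theta_1$. Let $A''$ and $\theta_2$ come from Lemma 4.4. Recurrence (4.14) is unchanged when $A$ and $\theta$ are scaled together. Hence

$$A=\operatorname{diag}\big(A',(\theta_1/\theta_2)A''\big),\qquad S=\operatorname{diag}(S',I)$$

give instability for every $\theta>0$. This proves assertion 1.

For assertion 2, attach to each convergent orbit signature matrices $S_j$ with $|y_j|=S_jy_j$, and put $S_j=S$ for $j\le-\ell$. All but finitely many $S_j$ equal $S$, so only countably many sequences $(S_j)$ occur. Fix one, and define

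$$(\mathcal Le)_j=(I+M_j/\theta)e_j-N_je_{j-1}/\theta-(I-A/\theta)S_{\sigma j}e_{\sigma j},\qquad j\in\mathbb Z.$$

Consider the Banach space of two-sided sequences with norm $\sup_j2^j\|e_j\|$. On it, $\mathcal L=\mathcal L_0+O(1/\theta)$, where $(\mathcal L_0e)_j=e_j-S_{\sigma j}e_{\sigma j}$.

On $\mathcal I$, the equation $\mathcal L_0e=g$ reads $e_{\sigma j}=S_{\sigma j}(e_j-g_j)$. This is a fixed-point equation with contraction factor at most $1/2$. The entries outside $\mathcal I$ are then determined explicitly. Thus $\mathcal L_0^{-1}$ is bounded independently of $(S_j)$, and $\mathcal L$ is invertible for all $\theta$ above a threshold independent of $(S_j)$.

Let $e^0$ be a growing solution of (4.14). Then $\mathcal Le^0$ has finite support, so $\mathcal Le^1=\mathcal Le^0$ has a solution $e^1$ in the Banach space. The sequence $e=e^0-e^1$ solves $\mathcal Le=0$ and is unbounded as $j\to+\infty$. The same holds for its real or imaginary part.

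It follows that the initial data of the real solutions of $(\mathcal Le)_j=0$, $j\ge1$, that tend to zero form a proper subspace. The difference of two convergent orbits with signatures $(S_j)$ is such a solution. Hence the initial data of all convergent orbits lie in a countable union of proper affine subspaces, which has measure zero. $\square$

Theorems 4.1 and 4.2 together give the classification.

**Theorem 4.3.** *Fix $\alpha\in(0,2)$ and consider Method 3.1 with the splitting (2.1) and $\Omega=\theta I$. The following statements are equivalent.*

1. *The pair $(a,b)$ is admissible.*
2. *For every SPD matrix $A$ and all sufficiently large $\theta$, the method converges for all $q$ and all initial vectors.*

## 5. An example

The following example is worked out exactly. It shows that the methods of [2] converge in situations where the two-sweep method [14], from which they were derived, is unstable.

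**Example 5.1.** Let $n=4$, $\alpha=1$, $q=\mathbf 1$ and

$$A=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I,\qquad0<\epsilon<1/3.$$

By Corollary 4.1, TSTM with $\Omega=\theta I$ converges for $\theta\ge96$, and TM II converges for $\theta\ge64C_0$. Neither threshold depends on $\epsilon$.

The results of [2] do not cover this example. The matrix $A$ is not an $H_+$-matrix. Moreover, the nonnegative majorants in [2, Theorems 4.2 and 4.4] dominate $\Psi$ or $\Psi^2$, where $\Psi=(\Omega+I)^{-1}|\Omega-A|$. Every row sum of $\Psi$ exceeds one, so those conditions fail for every positive diagonal $\Omega$.

Now consider the two-sweep Gauss–Seidel method of [14],

$$(\theta I+M)x^{(k+1)}=Nx^{(k)}+(\theta I-A)|x^{(k-1)}|-\gamma q.$$

Here $x^*<0$, and the characteristic matrix at $x^*$ is $(1+\omega^2)(\theta I-A)+M+A-\omega N$. For $\omega=ie^{-t/\theta}$, it tends to $2tI+M+A-iN$ as $\theta\to\infty$.

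At $\epsilon=0$, the matrix $M+A-iN$ has entries 2 on and below the diagonal and $1+i$ above it. Its eigenvalues are the solutions $\tau$ of

$$\Big(1-\frac{1-i}{\tau}\Big)^4=\frac{1+i}2.$$

The fourth root $2^{-1/8}e^{-7\pi i/16}$ gives

$$2\operatorname{Re}(1/\tau)=1-2^{3/8}\cos(3\pi/16)\approx-0.078<0.$$

By Lemma 2.2, for each sufficiently small $\epsilon>0$ the two-sweep method is unstable for all large $\theta$.

## 6. Conclusions

For SPD problems, the lags of a two-step two-sweep method decide whether a large parameter guarantees convergence. We determined all lags for which it does, for SOR splittings with $0<\alpha<2$ and $\Omega=\theta I$. Both choices in [2] are among them, for different reasons. In TSTM, consecutive sweeps share a modulus term. In TM II, the skew-symmetric parts of the two sweeps cancel over four half-steps.

Two limitations remain. Our thresholds are sufficient conditions and have not been optimized; they do not cover the value $\Omega=D/(2\alpha)$ used in the experiments of [2]. Also, Theorem 4.2 concerns scalar parameter matrices, and leaves open whether a specially chosen nonscalar $\Omega$ can repair a pair that is not admissible.
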